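\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}

\begin{document}
\title{Coarse Grained Parallel Selection from Uniform Keys:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Boxer concerns selection from $n$ independent keys, uniform on a
known interval and spread evenly over a coarse grained computer with $p$
processors, where $p^w \le n$ for a fixed $w>2$. It states that a selection
algorithm with running time $O(\frac{n\log p}{p})$ can be given optimal expected
running time $\Theta(n/p)$ without changing the order of its worst case. We prove
this by applying Chebyshev's inequality to two binomial counts. The proof treats
all ranks together, and of $n$ and $p$ it requires only that $p^2\log p=O(n)$.
\end{abstract}

\section{Introduction}
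The Selection Problem asks for the $k^{th}$ smallest of $n$ keys. Coarse grained
parallel algorithms for it include those of~\cite{Bader,Boxer,SS99}.
Boxer~\cite{Boxer} proposed the following method for uniformly distributed keys.
Choose a short interval around the predicted answer. If it contains the answer
and few other keys, finish on one processor. Otherwise call a slower algorithm,
such as that of Saukas and Song~\cite{SS99}. His analysis uses the means and
variances of several order statistics. It bounds first the probability that the
interval misses the answer, and then the conditional probability that it holds
too many keys, with separate cases for extreme ranks and for the location of the
interval.

We keep the outline of Boxer's algorithm, but change the interval and the test.
We give the interval room for about $2n/p$ keys, and test only whether the number
of keys to the left of each endpoint is within $n/p$ of its mean. This one test
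excludes both kinds of failure. Since the two counts are binomial, the
probability that the test fails is estimated in one line.

Enclosing the answer between two thresholds goes back to Floyd and
Rivest~\cite{FR75}. The use of Chebyshev's inequality on binomial counts is
borrowed from the analysis of the sequential algorithm LazySelect
in~\cite[Section~3.3]{MR95}. In both works the thresholds come from a random
sample. So do those of H\"ubschle-Schneider, Sanders, and M\"uller~\cite{HSM},
whose recursive algorithm takes expected $O(n/p+\log p)$ time on arbitrary keys
when any two processors can communicate at unit cost. The proof below is for
uniform keys on any connected network, and needs neither sampling nor recursion.

\section{Preliminaries}
\subsection{Model of Computation}
We use the model of~\cite{Boxer}. A {\em coarse grained multicomputer}
$CGM(n,p)$, with $p^2\le n$, consists of $p$ processors, each able to store
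$\Theta(n/p)$ items. They work in synchronous steps and are joined by an
arbitrary connected network. (Shared memory can simulate such a network.) A
comparison, an arithmetic operation, or the transfer of an item to a neighbor
takes constant time. One processor can solve the Selection Problem for $N$ items
in its memory in $O(N)$ time~\cite{Blum}.

\subsection{Terminology and notation}
A set of $n$ items is {\em evenly distributed} if every processor holds
$\Theta(n/p)$ of them. We identify an item with its key, count equal keys with
multiplicity, and write $\#X$ for the size of $X$. By $\log p$ we mean
$\max\{1,\log_2 p\}$.

\subsection{Data movement operations}
We need only the following standard operations, for which see~\cite{BM04}. A
proof is included for completeness.

\begin{thm}
\label{move}
The following hold on a $CGM(n,p)$.
\begin{enumerate}
\item[(a)] In $O(p)$ time, we can add $p$ numbers held one per processor, or
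      broadcast a value to all processors.
\item[(b)] If the processors hold lists of total length $N=O(n/p)$, the lists can
      be gathered to one processor in $O(N+p)$ time.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a rooted spanning tree of the network. A message making a depth-first tour of
the tree visits every processor in $2(p-1)$ steps. It can carry a running sum or
a value to be broadcast, which gives~(a).

For~(b), use one tour to number the items $1,\ldots,N$ and to tell each processor
its depth. Then restart the clock. If item $i$ is at depth $h$, it departs at
time $2i+p-h$ and climbs one edge per step. While it moves, its depth at time $t$
is $2i+p-t$. Moving items are therefore at least two levels apart, and no two use
the same processor in the same step. All have reached the root by time $2N+p$.
\end{proof}

\section{An expected-optimal selection algorithm}
\subsection{A formula from probability}
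Let $Y$ be the number of successes in $n$ independent trials, each with success
probability $q$. Then $Y$ has mean $nq$ and variance $nq(1-q)\le n/4$, so
Chebyshev's inequality gives
\begin{equation}
\label{cheb}
Pr[\,|Y-nq|\ge t\,]\le \frac{n}{4t^2} \qquad \mbox{for all } t>0.
\end{equation}

\subsection{Algorithm}
The following is the main theorem of~\cite{Boxer}, with a weaker restriction
on~$p$. We spell out two conventions that the proof in~\cite{Boxer} also uses:
the keys are independent, and their interval is part of the input.

\begin{thm}
\label{main}
Assume $p^2\log p=O(n)$, as is the case if $p^w\le n$ for a fixed $w>2$. Let $F$
solve the Selection Problem on a $CGM(n,p)$ in worst case time
$R_F(n,p)=O(\frac{n\log p}{p})$. There is an algorithm that, given an interval
$[u,v]$, an evenly distributed set $A$ of $n$ keys in $[u,v]$, and an integer $k$
with $1\le k\le n$, finds the $k^{th}$ smallest member of $A$ in worst case time
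$\Theta(R_F(n,p))$. If the keys are independent and uniform on $[u,v]$, then for
every $k$ its expected running time is $\Theta(n/p)$.
\end{thm}

\begin{proof}
Let $f(x)=n(x-u)/(v-u)$, which maps $[u,v]$ onto $[0,n]$, and put
\[ m=n/p, \qquad U=\max\{0,\,k-m\}, \qquad V=\min\{n,\,k+m\}. \]
(If $n$ and $p$ are not known, two sums provide them.) The algorithm is as
follows.
\begin{enumerate}
\item Compute and broadcast
      \[ S=\#\{x\in A \mid f(x)<U\}, \qquad T=\#\{x\in A \mid f(x)\le V\}. \]
\item If
      \begin{equation}
      \label{test}
      |S-U|<m \quad\mbox{and}\quad |T-V|<m,
      \end{equation}
      gather the $T-S$ keys with $U\le f(x)\le V$ to one processor, which selects
      the $(k-S)^{th}$ smallest of them and broadcasts it.
\item Otherwise, run $F$ on $A$ and $k$.
\end{enumerate}

{\em Correctness.} Suppose~(\ref{test}) holds. Either $U=0$ and $S=0$, or
$S<U+m=k$. Either $V=n$ and $T=n$, or $T>V-m=k$. Also $T-S<V-U+2m$. Hence
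\begin{equation}
\label{good}
S<k\le T \quad\mbox{and}\quad T-S<4m.
\end{equation}
The gathered keys have ranks $S+1,\ldots,T$ in $A$, so step~2 returns the key of
rank~$k$.

{\em Expected time.} Since $p\le n/p$, local scans and Theorem~\ref{move} perform
step~1 in $\Theta(n/p)$ time and, by~(\ref{good}), step~2 in $O(n/p)$ time. For
independent uniform keys, $S$ and $T$ are binomial with means $U$ and $V$.
By~(\ref{cheb}), the test~(\ref{test}) fails with probability at most
$2\cdot n/(4m^2)=p^2/(2n)$. The expected time spent in step~3 is therefore at
most
\[ \frac{p^2}{2n}\,R_F(n,p)=O(p\log p)=O(n/p), \]
and the expected running time is $\Theta(n/p)$.

{\em Worst case.} In its worst case $F$ must read all $n$ keys, so
$R_F(n,p)=\Omega(n/p)$. Thus our running time is always $O(R_F(n,p))$. This bound
is attained. If $p<4$, then $R_F(n,p)=O(n/p)$ and step~1 attains it. If $p\ge4$,
take a worst case input $A,k$ for $F$. Since $U<V$, we can choose $[u,v]$ so that
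$f(A)\subset[U,V]$. Then $T-S=n\ge 4m$, so by~(\ref{good}) the test fails, and
$F$ is run on that input.
\end{proof}

\section{Further remarks}
We have proved Boxer's theorem on selection from independent uniform keys using
only the estimate~(\ref{cheb}). The proof requires no distributions of order
statistics, no conditional probabilities, and no separate algorithms for ranks
near $1$ or~$n$. Because $F$ is called only on the original input, its data are
still evenly distributed and its restriction on $n$ and $p$ still holds.

The choice of interval also affects the range of validity. For keys in $[0,1]$,
the proof in~\cite{Boxer} under the hypothesis $p^w\le n$ takes an interval of
half-width $n^{-1/3}$ and uses the inequality $\frac{n}{4p(n+1)}>n^{-1/3}$. This
forces $p<n^{1/3}/4$, so that argument does not cover $p$ near $n^{1/w}$ when
$2<w\le3$. Our half-width on the same scale is $1/p$, which covers every $w>2$.
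Theorem~\ref{main} also covers the range $p^2\log p<n$, for which another version
of~\cite{Boxer} states the result with $F$ the Saukas-Song algorithm.

\end{document}
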